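# Large deviations and Occam's razor for wide ReLU neural networks with α-Stable initializations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shallow ReLU neural network (NN) with $\alpha$-Stable weights, $\alpha\in(0,2)$, converges under the scaling $(m\log m)^{-1/\alpha}$ as its width $m$ grows. On nonnegative inputs the limit is a random linear function. It therefore says nothing about two basic questions: i) how likely is the NN to compute a given nonlinear function? ii) what does the NN become when it is conditioned to fit nonlinear data? We answer both, at every depth and with all widths growing jointly. First, we prove a large deviation principle at speed $\log\log m$. The NN is close to a function $v$ with probability $(\log m)^{-I(v)+o(1)}$, where $I(v)$ is the number of gates in the smallest ReLU circuit that approximates $v$. For deep NNs on $d$-dimensional inputs, the rate saturates at exactly $2+d/\alpha$. The deep result is stated for initializations whose rescaled hidden units are bounded by one. This event has probability tending to one, and we show that it cannot be ignored. Second, below the saturation level, we prove that the posterior concentrates on circuits of minimum size among those that fit the data. An infinitely wide, fully connected NN with i.i.d. weights thus performs Occam's razor exactly, and it learns a teacher circuit with a sample size governed by the teacher.

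**Keywords:** $\alpha$-Stable distribution; circuit size; infinitely wide limit; large deviations; neural network; posterior concentration; ReLU activation function; simplicity bias

## 1 Introduction

Wide neural networks (NNs) with Gaussian weights are asymptotically Gaussian processes. Neal (1996) observed that no hidden unit keeps an individual role in this limit, and he proposed $\alpha$-Stable weights as a way to retain "hidden features". The resulting limits have been studied by Der and Lee (2006), Favaro et al. (2021), Jung et al. (2021), Favaro et al. (2022) and Bordino et al. (2023). The model of this paper has three ingredients: i) inputs $x_1,\dots,x_k\in\mathbb R^d$; ii) the ReLU function $\phi(u)=\max(u,0)$; iii) $L\ge1$ hidden layers of width $m$, with i.i.d. weights having characteristic function $e^{-|u|^\alpha}$, for $\alpha\in(0,2)$. Set $h^{(0)}_a(x)=x_a$ for $a=1,\dots,d$, and for $l=1,\dots,L$ let
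$$
z^{(l)}_i=\sum_j w^{(l)}_{ij}h^{(l-1)}_j,\qquad h^{(l)}_i=\frac{\phi(z_i^{(l)})}{(m\log m)^{1/\alpha}},\qquad f_m=\sum_{j=1}^m w_j^{(L+1)}h_j^{(L)}. \tag{1}
$$
For $L=1$, Favaro et al. (2022, Theorem 1) identified the logarithmic factor in (1) and proved that $f_m$ converges to an $\alpha$-Stable process. They left open the case of deep NNs whose widths grow jointly. Their limiting spectral measure has at most $4d$ atoms, and for nonnegative inputs the limit is a random linear function. Hence the features that Neal was looking for are absent from the weak limit. Nonlinear data are rare events for this prior, and their effect can only be understood through large deviations.

A separate line of work proposes that random NNs generalize because the prior probability of a function decreases exponentially with its complexity (Valle-Pérez et al., 2019; Mingard et al., 2023). Rigorous results support parts of this picture. De Palma et al. (2019) proved a bias towards functions of low sensitivity. Buzaglo et al. (2024) bounded from below the probability of reproducing a narrow teacher, and deduced a sample complexity that grows linearly with the width of the student. Vaintrob and Hänni (2026) related learnability at infinite width and at polynomial width for mean-field Bayesian NNs. Jacot (2025) and Musat (2026) compared computational complexity with weight norms. To our knowledge, no previous result identifies the exponent of the prior probability of a wide NN with a circuit size.

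### 1.1 Our contributions

We show that the logarithm in (1) is the price of one gate. For a vector $v$ of outputs, let $S_L(v)$ be the size of the smallest ReLU circuit of depth $L$ that approximates $v$. Under the assumptions of Section 2, our main result states that for all small $\delta>0$
$$
\text{Prob}\big(\|f_m-v\|\le\delta\big)=(\log m)^{-I_L(v)+o(1)},\qquad I_L(v)=\begin{cases}S_1(v),&L=1,\\ \min\{S_L(v),\,2+d/\alpha\},&L\ge2.\end{cases}
$$
For $L\geq2$ the probability is conditional on all rescaled hidden units being bounded by one, an event whose probability tends to one. We also prove that, without this conditioning, a deep NN can memorize any data with an exponent that does not depend on $d$.

We then turn to the posterior. Suppose that the smallest circuit fitting the training data has $s^*$ gates, with $s^*<2+d/\alpha$ if $L\ge2$. We show that the NN, conditioned to fit the data, is asymptotically a circuit with $s^*$ gates on training and test inputs alike. The prior in (1) has no sparsity parameter and no distribution over architectures: the selection comes from the limit $m\to\infty$ alone. As a consequence, the infinitely wide NN learns such a teacher with $s$ gates from a number of samples of order $Ls(s+d)$, up to logarithmic factors.

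Large deviation principles for Gaussian NNs are due to Macci et al. (2024), Vogel (2024), Andreis et al. (2025) and Macci et al. (2026), and Papagiannouli et al. (2026) apply them to posteriors. There the speed is polynomial in $m$, and the rate is a variational problem over covariance kernels. Castillo and Egels (2024) prove contraction rates for heavy-tailed priors with shrinking scales, as the sample size grows.

Our proof builds on three known ideas. Rate functions that count large jumps go back to Lindskog et al. (2014) and Rhee et al. (2019), and the case $L=1$ is close in spirit to their results. Stable weights decouple successive layers, as in the polymer model of Comets et al. (2017). Lineages sampled with weights of tail index one merge at rate $1/\log m$ (Schweinsberg, 2003). The main difficulty for $L\geq2$ is that one large weight can amplify the sum of many negligible neurons into an arbitrary function. We control this effect by a multiscale exploration of the NN and an anti-concentration argument, which together give the exact saturation level.

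### 1.2 Organization of the paper

Section 2 defines ReLU circuits and states the large deviation principle. Section 3 treats the posterior and its generalization error. Section 4 discusses limitations and open problems. The proofs are in Appendix A, and the standard facts that they use are in Appendix B.

## 2 Deep α-Stable ReLU-NNs and their large deviations

Fix $\alpha\in(0,2)$, $L\ge1$ and $k\ge d\ge2$. We assume throughout that:

i) the inputs $x_1,\dots,x_k$ have nonnegative coordinates;

ii) any $d$ of the inputs are linearly independent.

A bias is obtained by taking the last coordinate equal to one. Both assumptions hold almost surely for samples from a density on $[0,1]^{d-1}\times\{1\}$. We identify a function of the input with its vector of values in $\mathbb R^k$, and $\|\cdot\|$ is the maximum norm.

A *circuit* of depth $L$ has $d$ input nodes at level $0$, an output node at level $L+1$, and finitely many *gates* at levels in $\{1,\dots,L\}$. A node may read nodes at any lower level, subject to these rules:

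i) a *ReLU gate* returns $\phi$ of a linear combination of the nodes it reads;

ii) a *copy gate* reads one node and repeats its value;

iii) the output node returns a linear combination of the nodes it reads;

iv) each ReLU gate is read by at most one node, while inputs and copy gates can be read by any number of nodes.

The *size* of a circuit is its number of gates. A circuit of size $s$ is a ReLU-NN with skip connections and at most $s$ neurons. Conversely, a ReLU-NN with $s$ neurons in $L_0$ hidden layers is a circuit of size at most $2s$ and depth $2L_0-1$. For $L=1$, the size is the number of neurons added to a linear function.

Let $\mathcal C_s\subset\mathbb R^k$ be the set of outputs of circuits of depth $L$ and size at most $s$, and put
$$
S_L(v)=\min\{s\ge0: v\in\overline{\mathcal C_s}\}.
$$
This number is finite, because the vectors $(\phi(\langle u,x_j\rangle))_{j\le k}$, for $u\in\mathbb R^d$, span $\mathbb R^k$. Indeed, suppose that $\sum_ja_j\phi(\langle u,x_j\rangle)=0$ for all $u$. At a generic point of $x_j^\perp$, only the $j$-th term can fail to be differentiable, so $a_j=0$. This argument, similar to one in Du et al. (2019), uses only that the inputs are pairwise linearly independent.

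Finally, define
$$
\mathcal T_m=\{\|h^{(l)}_i\|\le1\text{ for all }i\le m\text{ and }1\le l\le L\},\qquad \mathbb Q_m=\mathbb P(\,\cdot\mid\mathcal T_m),\qquad \kappa=2+\frac d\alpha .
$$
Thus $\mathbb Q_m$ is obtained by redrawing the weights whenever a rescaled hidden unit exceeds one. Set $I_1=S_1$, and $I_L=\min\{S_L,\kappa\}$ for $L\ge2$.

**Theorem 1.** *As $m\to\infty$, $\mathbb P(\mathcal T_m)\to1$. For every open set $O\subset\mathbb R^k$ and every compact set $A\subset\mathbb R^k$,*
$$
\liminf_{m\to\infty}\frac{\log\mathbb Q_m(f_m\in O)}{\log\log m}\ge-\inf_O I_L,\qquad
\limsup_{m\to\infty}\frac{\log\mathbb Q_m(f_m\in A)}{\log\log m}\le-\inf_A I_L .
$$
*If $L=1$, both bounds also hold with $\mathbb P$ in place of $\mathbb Q_m$.*

The proof is in Appendices A.1 and A.2. The level sets of $I_L$ are closed cones, and hence not compact. As in Rhee et al. (2019), the upper bound is therefore stated for compact sets. The rate vanishes exactly on the linear functions, in agreement with Favaro et al. (2022, Theorem 1).

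The mechanism is as follows. Give a hidden unit the mass $\|h_i^{(l)}\|^\alpha$. Units of typical size carry a fraction of order $1/\log m$ of the mass of a layer. The rest belongs to unusually large units. Each of these is dominated by one incoming weight, so it merely relays a unit of the layer below. A path drawn downwards from the output, according to mass, thus meets a true nonlinearity with probability about $1/\log m$. Two such paths merge with about the same probability. These two events produce the ReLU gates and the copy gates.

The level $\kappa$ has a different origin. The nonlinear part of a second-layer pre-activation is a rich random function of size $(\log m)^{-1/\alpha}$. Selecting a nonlinear unit costs one power of $\log m$, amplifying it to order one costs another, and cancelling its linear part costs $d/\alpha$ more. Theorem 1 shows that under $\mathbb Q_m$ there is no cheaper way to avoid building a circuit. Under $\mathbb P$ there is one.

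**Theorem 2.** *Let $L\ge2$, and suppose that the vectors $(x_{j1},x_{j2})$, $j=1,\dots,k$, are pairwise linearly independent. For every nonempty open set $O\subset\mathbb R^k$ there is $c>0$ such that, for large $m$,*
$$\mathbb P(f_m\in O)\ge c(\log m)^{-4-2/\alpha}.$$

The proof is in Appendix A.3. When $d$ and $k$ are large, $I_L$ takes values above $4+2/\alpha$. The truncation $\mathcal T_m$ is then necessary in Theorem 1, although it is invisible in the weak limit.

## 3 Large-width posterior distributions of α-Stable ReLU-NNs

### 3.1 Concentration on circuits of minimum size

Let $d\le n\le k$. We regard $x_1,\dots,x_n$ as training inputs, with responses $y_1,\dots,y_n$, and the remaining inputs as test inputs. For a tolerance $\delta>0$, the posterior is
$$
\Pi_m=\mathbb Q_m\Big(\,\cdot\ \Big|\ \max_{j\le n}|f_m(x_j)-y_j|\le\delta\Big).
$$
This is Bayes' rule for uniform noise. It is also the law of the first random initialization that is accepted and fits the data. Let $\delta_s=\inf_{v\in\mathcal C_s}\max_{j\le n}|v_j-y_j|$. This sequence is nonincreasing and eventually zero. We call $\delta$ *noncritical* if it differs from every $\delta_s$, which excludes finitely many values. The least size of a circuit that fits the data is then $s^*=\min\{s:\delta_s<\delta\}$.

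**Theorem 3.** *Let $\delta$ be noncritical, and suppose that $L=1$ or $s^*<\kappa$. There is $c>0$ such that, for large $m$,*
$$
\Pi_m\Big(\inf_{v\in\mathcal C_{s^*}}\|f_m-v\|>(\log m)^{-c}\Big)\le(\log m)^{-c},
$$
*where the norm is taken over all $k$ inputs.*

The proof is in Appendix A.4. Theorem 3 gives a precise form to Neal's hidden features. The prior limit contains none, and conditioning on the data creates the least number of gates that the data require. By contrast, with Gaussian weights the posterior tends to a conditioned Gaussian vector, and no finite set of neurons is selected.

### 3.2 Generalization at infinite width

Let $g$ be computed by a circuit of depth $L$ and size $s\ge1$. Let $k=2n$ with $n\geq d$, let the inputs be i.i.d. from a density on $[0,1]^{d-1}\times\{1\}$, and let $y_j=g(x_j)$ for $j\le n$.

**Theorem 4.** *Suppose that $L=1$ or $s<\kappa$. There is a universal constant $C$ such that the following holds for Lebesgue-almost every $\delta>0$ and every $\varepsilon\in(0,1)$. With probability at least $1-\varepsilon$ over the inputs,*
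$$
\lim_{m\to\infty}\Pi_m\left(\frac1n\sum_{j=n+1}^{2n}\mathbf 1\{|f_m(x_j)-g(x_j)|>3\delta\}\le C\,\frac{Ls(s+d)\log(s+d)\log n+\log(1/\varepsilon)}{n}\right)=1 .
$$

The proof is in Appendix A.5. The bound does not involve the width, the weights of the teacher or a margin. Any teacher can be brought below the level $\kappa$ by appending $O(s)$ independent dummy coordinates to the input.

## 4 Discussion

We have determined the large deviations of $\alpha$-Stable ReLU-NNs of any fixed depth, with jointly growing widths. The rate is a circuit size, capped at $2+d/\alpha$ for deep NNs, and below the cap the posterior selects circuits of minimum size. The factor $\log m$ found by Favaro et al. (2022) thus sets both the scale of the NN and the strength of its preference for simple functions.

The results have limits. The speed $\log\log m$ is very slow, and the data are fixed while the width grows. They describe the infinitely wide model and are not numerical predictions for practical widths. They concern the prior and the posterior, and make no claim about gradient descent or the cost of sampling. Nonnegativity of the inputs is used in an essential way, since it allows a unit to relay an input coordinate.

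Two problems remain open. The first is the exact rate for deep NNs without truncation. We conjecture that it is $\min\{S_L,\kappa,4+2/\alpha\}$ for generic inputs, and we have proved only the corresponding lower bound on probabilities. The second is to replace the factor $(\log m)^{o(1)}$ by a constant, which would identify how the limiting posterior is distributed among the minimal circuits.

## Appendix A

We write $\rho=\log m$ and $\nu=(m\rho)^{1/\alpha}$. The positive constants $c,C$ do not depend on $m$, and $m$ is always large. The labels (B1)–(B6) refer to Appendix B.

### A.1 Proof of Theorem 1: the lower bound

For a finite family $H=(h_j)$ in $[0,\infty)^k$, let $z(H)=\sum_jw_jh_j$ with i.i.d. weights as in (1). Define the mass $\mathsf m(H)=\sum_j\|h_j\|^\alpha$. For $v\neq0$, let $\mathsf m(H;v,\varepsilon)$ be the same sum restricted to the nonzero $h_j$ with $\big\|h_j/\|h_j\|-v/\|v\|\big\|<\varepsilon$. Given layer $l-1$, the pre-activations of layer $l$ are independent copies of $z(h^{(l-1)})$.

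By (B1), $\mathbb P(\|z(H)\|>u)\le C\,\mathsf m(H)u^{-\alpha}$. If $\mathsf m(H)\le K$, this gives $\mathbb E\min(\|z(H)\|^\alpha,\nu^\alpha)\le C_K\rho$. Hence, for independent copies $z_1,\dots,z_m$,
$$
\mathbb P\Big(\max_i\|z_i\|>\nu/2\ \text{ or }\ \sum_i\|z_i/\nu\|^\alpha>K'\Big)\le \frac{C_K}{\rho}+\frac{C_K}{K'} . \tag{2}
$$
Induction over the layers shows that $\mathbb P(\mathcal T_m)\to1$.

**Lemma 5.** *Fix nonzero vectors $v_1,\dots,v_b\in[0,\infty)^k$, real numbers $a_1,\dots,a_b$ and $\delta>0$. There is $\varepsilon>0$, and for each $K$ there is $c>0$, with the following property. If $\mathsf m(H)\le K$ and $\mathsf m(H;v_r,\varepsilon)\ge q_r$, with $q_r\le1$, then for every $u\ge1$*
$$
\mathbb P\Big(\Big\|z(H)/u-\sum_ra_rv_r\Big\|<\delta\Big)\ge c\prod_{r}(q_ru^{-\alpha}).
$$

*Proof.* We may discard the terms with $a_r=0$. Use (B2) to split $z(H)/u$ into its jumps of norm at most $\tau$ and its larger jumps. The first part has second moment at most $CK\tau^{2-\alpha}$. For small $\tau$, its norm is below $\delta/2$ with probability at least $1/2$.

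The larger jumps form an independent Poisson process of bounded total intensity. For small $\varepsilon$ and $\tau$, its intensity on the ball of centre $a_rv_r$ and radius $\delta/(2b)$ is at least $cq_ru^{-\alpha}$. With probability at least $c\prod_r(q_ru^{-\alpha})$ there are exactly $b$ such jumps, the $r$-th of them in the $r$-th ball. ∎

**Lemma 6.** *Fix a basis $v_1,\dots,v_k$ of $\mathbb R^k$. There is $\varepsilon>0$, and for each $K,\delta>0$ and $v\in\mathbb R^k$ there is $c>0$, with the following property. Suppose that $\eta\in(0,1]$, a subspace $V$ and a family $H$ satisfy*
$$
\mathsf m(H)\le K,\qquad\sum_j\operatorname{dist}(h_j,V)^\alpha\le K\eta^\alpha,\qquad\min_r\mathsf m(H;v_r,\varepsilon)\ge\eta^\alpha/K .
$$
*Then $\mathbb P(\|z(H)/\eta-v\|<\delta)\ge c\,\eta^{\dim V}$.*

*Proof.* Choose $\varepsilon$ so that for each unit vector $a$ there is an $r$ with $|\langle a,h_j\rangle|\ge c\|h_j\|$ for all $j$ counted in $\mathsf m(H;v_r,\varepsilon)$. By (B3), $z(H)$ is conditionally Gaussian with covariance $\Sigma=\sum_jT_jh_jh_j^\top$. Again by (B3), with probability at least $1/2$ we have
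$$\sum_jT_j\|h_j\|^2\le C,\qquad \sum_jT_j\operatorname{dist}(h_j,V)^2\le C\eta^2,$$
and each of the $k$ restricted sums of $T_j\|h_j\|^2$ is at least $c\eta^2$.

Then $\Sigma\succeq c\eta^2\,\mathrm{Id}$. Hadamard's inequality, in an orthonormal basis adapted to $V$, gives $\det\Sigma\le C\eta^{2(k-\dim V)}$. The Gaussian density is therefore at least $c\eta^{\dim V-k}$ on the ball of centre $\eta v$ and radius $\eta\delta$. This ball has volume $c\eta^k$. ∎

**Lemma 7.** *If $v\in\mathcal C_s$ and $\delta>0$, then $\mathbb P(\mathcal T_m,\|f_m-v\|<\delta)\ge c\rho^{-s}$. If $L\ge2$, the same bound holds for every $v\in\mathbb R^k$ with $s$ replaced by $\kappa$.*

*Proof.* Take a circuit for $v$ and delete its identically zero gates. Let $v_e\in[0,\infty)^k$ be the value of an input or gate $e$. Give inputs and copy gates the price $\pi(e)=0$. Give a ReLU gate the price one plus the sum of the prices of the nodes it reads. A copy gate that reads $e$ has the charge $1+\pi(e)$. By rule iv), the charges and the prices of the nodes read by the output add up to at most $s$.

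Let $s_l$ be the total charge at levels up to $l$. We claim that for each $l\le L$ and $\varepsilon>0$ there are $c,K>0$ such that, with probability at least $c\rho^{-s_l}$, all hidden units up to layer $l$ have norm at most one and
$$
\mathsf m(h^{(l)})\le K,\qquad \mathsf m(h^{(l)};v_e,\varepsilon)\ge c\rho^{-\pi(e)}\quad\text{for every node }e\text{ of level at most }l. \tag{3}
$$
This is clear for $l=0$. To pass from $l-1$ to $l$, fix $\delta'<1/4$ small in terms of $\varepsilon$. Condition on layer $l-1$ satisfying (3), with the tolerance that Lemma 5 requires for $\delta'$.

Suppose that level $l$ has $b$ copy gates. Choose $b$ rows of layer $l$, and assign them in increasing order to these gates. For a copy gate that reads $e$, require its row to satisfy $\big\|z_i/\nu-\frac34v_e/\|v_e\|\big\|<\delta'$. By Lemma 5, this has probability at least $c\rho^{-\pi(e)}/(m\rho)$. Require the following of the other rows:

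a) they all have $\|z_i\|\le\nu/2$, and their sum of $\|z_i/\nu\|^\alpha$ is at most $K'$;

b) for each ReLU gate $e$ at level $l$, at least $cm\rho^{1-\pi(e)}$ of them are within $\delta'$ of the pre-activation of $e$;

c) for each node $e$ below level $l$ and each $u\in\{1,2,4,\dots\}$ with $u^\alpha\le\sqrt m$, at least $cmu^{-\alpha}\rho^{-\pi(e)}$ of them satisfy $\big\|z_i/u-v_e/\|v_e\|\big\|<\delta'$.

By (2), Lemma 5 and (B5), these three requirements hold together with probability at least $1/2$, for suitable $K'$ and $c$.

Since $\phi$ is $1$-Lipschitz and fixes $v_e$, the requirements imply (3) at level $l$. In particular, in c) there are at least $c\rho$ values of $u$, they concern disjoint sets of rows, and each contributes mass $c\rho^{-\pi(e)-1}$. The $\binom mb$ choices of rows give disjoint events, because the chosen rows are those with $\|z_i\|>\nu/2$. Summing over them proves the claim. Lemma 5 with $u=1$, applied to the output, gives the first assertion.

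For the second assertion, add to $v$ a multiple of $\sum_ah^{(0)}_a$ to obtain a vector $v'$ with positive entries. We repeat the induction with no gates and with one extra node, of level $2$, value $v'$ and price $\kappa$. Only requirement b) for this node needs a new argument.

Let $\eta=\rho^{-1/\alpha}$, and let $V$ be the $d$-dimensional space of linear functions. Take a basis of $\mathbb R^k$ made of vectors $\phi(\langle u_r,\cdot\rangle)$. The inputs are nonnegative, so $\phi(wh^{(0)}_a)\in V$ for every real $w$. Hence $\operatorname{dist}(\phi(z^{(1)}_i),V)$ is at most $C$ times the second largest of $|w^{(1)}_{i1}|,\dots,|w^{(1)}_{id}|$. This variable has tail $O(u^{-2\alpha})$, and thus a finite moment of order $\alpha$. By (2), Markov's inequality and the law of large numbers, $H=h^{(1)}$ satisfies the hypotheses of Lemma 6 with probability as close to one as we wish, for $K$ large.

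By Lemma 6 and (B5), with conditional probability tending to one, at least $cm\eta^d$ rows of layer $2$ satisfy $\|z_i/\eta-v'\|<\delta'$. They contribute mass $c\eta^{d+\alpha}/\rho=c\rho^{-\kappa}$, as (3) requires. Finally, $v$ is a linear combination of $v'$ and the inputs. ∎

An open set that meets $\overline{\mathcal C_s}$ also meets $\mathcal C_s$. So Lemma 7 proves the lower bound in Theorem 1, under both $\mathbb Q_m$ and $\mathbb P$.

### A.2 Proof of Theorem 1: the upper bound

A probability is *negligible* if it is $O(\rho^{-b})$ for every $b$. An event holds *with overwhelming probability* (w.o.p.) if its complement is negligible. We write $Z\prec Z'$ if, for each $\varepsilon>0$, $|Z|\le\rho^\varepsilon Z'$ w.o.p.

**A representation of the weights.** The *units* are the $d$ input coordinates (layer $0$), the hidden units, and the output $o$ (layer $L+1$). To each unit $i$ outside layer $0$, attach the arrival times $t_{i1}<t_{i2}<\cdots$ of a unit-rate Poisson process, and standard Gaussian variables $g_{i1},g_{i2},\dots$, all independent. Put
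$$
R_i=\max\Big\{1,\Big(\sum_{r\ge1}t_{ir}^{-2/\alpha}\Big)^{1/2}\Big\},\qquad R_i'=\Big(\sum_{r\ge2}t_{ir}^{-2/\alpha}\Big)^{1/2}.
$$
For a hidden unit $j$, let $\mu_j=\min\{1,(R_j/\nu)^\alpha\}$ and $\lambda_j=\max\{1,R_j/\nu\}$. For an input, let $\mu_j=1$. Let $M_l$ be the sum of $\mu_j$ over layer $l$, and let $p_j=\mu_j/M_l$ on that layer.

Each unit $i$ of layer $l+1$ has *edges* $(i,r)$, $r\geq1$. Given all arrival times, their targets $\xi_{ir}$ are independent with law $p$ on layer $l$, and independent of the Gaussian variables. Define
$$
w_{ij}=c_\alpha\,p_j^{-1/\alpha}\sum_{r:\,\xi_{ir}=j}t_{ir}^{-1/\alpha}g_{ir}.
$$
Given the layers below, the sets $\{p_jt_{ir}:\xi_{ir}=j\}$ are independent unit-rate Poisson processes. By (B4), the $w_{ij}$ are thus i.i.d. with the law prescribed in (1). With $\hat h_j=\mu_j^{-1/\alpha}h_j$ and $\gamma_l=c_\alpha M_l^{1/\alpha}$, we have
$$
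z_i=\gamma_l\sum_{r\ge1}t_{ir}^{-1/\alpha}g_{ir}\hat h_{\xi_{ir}}\quad(i\text{ in layer }l+1),\qquad \hat h_j=\lambda_j\frac{\phi(z_j)}{R_j}\quad(j\text{ hidden}), \tag{4}
$$
and $f_m=z_o$.

Let *block* $l$ consist of the arrival times of layer $l$ and the targets of all edges that enter layer $l$. The blocks are independent. Let $\mathcal G$ be the $\sigma$-field generated by all blocks.

For $u\ge1$,
$$
\frac1{2u}\le\mathbb P(R_i^\alpha>u)\le\frac Cu,\qquad \mathbb P(R_i'^{\,\alpha}>u)\le\frac C{u^2}. \tag{5}
$$
The lower bound follows by considering $t_{i1}$. For the upper bounds, use that $\mathbb P(t_{ir}<b)\le b^r$ and that $\sum_{r>4/\alpha}t_{ir}^{-2/\alpha}$ has a finite second moment.

Set $B=\exp((\log\rho)^2)$ and $r_0=\lceil(\log\rho)^3\rceil$. A hidden unit is a *relay* if $R_j'\le R_j/B$, and a *mixer* otherwise. A mixer has $R_j<BR_j'$, so (5) gives
$$
\mathbb E[R_j^\alpha;\text{mixer}]\le\int_0^\infty\min\Big\{1,\frac Cu,\frac{CB^{2\alpha}}{u^2}\Big\}du\le C\log B,\qquad \mathbb E[R_j^{3\alpha/2};\text{mixer}]\le CB^{3\alpha/2}. \tag{6}
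$$
A unit is *regular* if $r/2\le t_{ir}\le2r$ for all $r\ge r_0$. This fails with probability at most $Ce^{-cr_0}$.

Now fix $\theta\in(0,1)$ and let $J=\lceil\rho^\theta\rceil$. A hidden unit is *heavy* if $\mu_j>1/J$, and *light* otherwise. Starting from a unit $j$, follow first edges downwards for as long as the current unit is a light relay. Let $e(j)$ be the unit at which this chain stops. It is an input, a heavy unit or a light mixer, and it may be $j$ itself. For a relay $j$ in layer $l$, put
$$b_j=\gamma_{l-1}t_{j1}^{-1/\alpha}\phi(g_{j1})/R_j.$$
Let $\beta_j$ be the product of these factors over the light relays in the chain from $j$, an empty product being one.

**Lemma 8.** *For each $l\le L$ the following hold.*

i) *W.o.p., $c\le M_l\le r_0$.*

ii) *The set $\mathcal D_l$ of units $j$ in layer $l$ for which $e(j)$ is a light mixer satisfies $p(\mathcal D_l)\prec1/J$.*

iii) *For each input $a$, w.o.p. the units $j$ in layer $l$ with $e(j)=a$ and $\beta_j\ge c$ have $p$-mass at least $c\,r_0^{-l}$.*

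*Proof.* The case $l=0$ is trivial. By (5), $m\mathbb E\mu_j\le C$, so (B5) gives $M_l\le r_0$ w.o.p. Let $\mathcal W$ be the set of relays with $1<R_j^\alpha\le\sqrt m$. They are light, with $\mu_j\le m^{-1/2}$. By (5) and (6),
$$m\mathbb E[\mu_j;j\in\mathcal W]\ge\rho^{-1}(\rho/4-C\log B)\ge1/5.$$
Then (B5) gives the lower bound in i).

The set $\mathcal D_l$ consists of the light mixers and of the light relays whose first target lies in $\mathcal D_{l-1}$. Given the layers below, its $\mu$-mass is a sum of independent terms in $[0,1/J]$. The mean of this sum is at most $C\rho^{-1}\log B+Cp(\mathcal D_{l-1})$. So ii) follows by induction from (B5) and i).

For iii), let $\mathcal A_0=\{a\}$. Let $\mathcal A_l$ be the set of $j\in\mathcal W$ in layer $l$ with $g_{j1}\ge1$ and $\xi_{j1}\in\mathcal A_{l-1}$. Such units have $t_{j1}^{-1/\alpha}\ge R_j/2$, and hence $b_j\ge c$ on the event in i). Given the layers below, the $\mu$-mass of $\mathcal A_l$ has mean at least $c\,p(\mathcal A_{l-1})$ and terms at most $m^{-1/2}$. By induction, (B5) and i), $p(\mathcal A_l)\ge c\,r_0^{-l}$ w.o.p. ∎

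**The exploration.** We proceed from the output downwards, starting with the first $J$ edges of $o$. A hidden unit is *visited* if it is heavy or is the target of an explored edge. We explore the first edge of each visited relay, and the first $J$ edges of each visited mixer. A hidden unit is *special* if it is heavy, or is a visited mixer, or is the target of two or more explored edges. Let $N_\theta$ be the number of special units.

Let $\chi=1$ if $e(\xi_{or})$ is not an input for some $r\le r_0$, and let $\chi=0$ otherwise. Define
$$
\Lambda=\prod_{l=1}^L\ \max_{j\text{ in layer }l}\lambda_j,\qquad G_\theta=R_o^{\chi}\Lambda,\qquad \bar G=R_o\Lambda .
$$
The variables $N_\theta$ and $G_\theta$ are $\mathcal G$-measurable and nondecreasing in $\theta$. Moreover, $1\le G_\theta\le\bar G$, and $G_\theta>1$ implies $N_\theta\ge1$.

**Lemma 9.** *For fixed $s\ge0$ and $\omega\ge0$,*
$$
\mathbb P(N_\theta\ge s,\ \bar G^\alpha\ge\rho^\omega)\le\rho^{-s(1-\theta)-\omega+o(1)}. \tag{7}
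$$
*For fixed $s\ge1$ and $\omega>0$,*
$$
\mathbb P(N_\theta\ge s,\ G_\theta^\alpha\ge\rho^\omega)\le\rho^{-s(1-\theta)-\omega-\theta+o(1)}. \tag{8}
$$
*In addition, w.o.p. the output is regular, no heavy unit is a mixer, and every visited mixer is regular and is the target of exactly one explored edge.*

*Proof.* Reveal the blocks from the top. Suppose that at most $s_*$ special units have been found above layer $l$, where $s_*$ is fixed. Then at most $(s_*+1)J$ explored edges enter layer $l$. Call such an edge *marked* if it is $(o,r)$ with $r\le r_0$, or lies on the chain from $\xi_{or}$ to $e(\xi_{or})$ for some $r\le r_0$. At most $r_0$ marked edges enter the layer.

Restrict to the event $M_l\ge c$, on which $p_j\le C\mu_j$, and condition on the arrival times of the layer. By a union bound over the entering edges, given distinct units are all special with probability at most the product of their values of
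$$
\psi_j=\mathbf 1\{\text{heavy}\}+CJ\mu_j\mathbf 1\{\text{mixer}\}+CJ^2\mu_j^2\mathbf 1\{\text{light}\}.
$$
If one of them must be a heavy unit or a mixer hit by a marked edge, its factor can be replaced by $\psi_j'=Cr_0\mu_j\mathbf 1\{\text{heavy or mixer}\}$. Let $\psi_j''=\min(\lambda_j^\alpha,\rho^\omega)\mathbf 1\{\lambda_j>1\}$. By (5) and (6),
$$
m\mathbb E\psi_j\le\rho^{\theta-1+o(1)},\qquad m\mathbb E\psi_j'\le\rho^{-1+o(1)},\qquad m\mathbb E\psi_j''\le\rho^{-1+o(1)} .
$$
Let $N^{(l)}$ count the special units of the layer, and let $W_l=\min(\max_j\lambda_j^\alpha,\rho^\omega)$. Let $\mathcal K_l$ be the event that some $\lambda_j$ in the layer exceeds one, or that a marked edge hits a heavy unit or a mixer there. Note that $W_l\le1+\sum_j\psi_j''$, and that $W_l\le\sum_j\psi''_j$ when some $\lambda_j>1$.

Now sum over tuples of distinct special units, whose arrival times are independent. Conditionally on the blocks above, and still restricting to $M_l\geq c$, we obtain
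$$
\mathbb E[W_l;N^{(l)}\ge b]\le\rho^{-b(1-\theta)+o(1)}\ \ (b\ge0),\qquad 
\mathbb E[W_l;N^{(l)}\ge b,\mathcal K_l]\le\rho^{-b(1-\theta)-\theta+o(1)}\ \ (b\ge1). \tag{9}
$$
First multiply these bounds down to the first layer at which the count exceeds $s_*$. This gives $\mathbb P(N_\theta>s_*)\le\rho^{-(s_*+1)(1-\theta)+o(1)}$. Since $s_*$ is arbitrary, it remains to treat the finitely many vectors $(N^{(l)})_l$ with $s\le N_\theta\le s_*$.

We have $\min(\bar G^\alpha,\rho^\omega)\le\min(R_o^\alpha,\rho^\omega)\prod_lW_l$. The first factor is independent of the exploration and has mean $\rho^{o(1)}$. Multiplying the first bounds in (9) and applying Markov's inequality proves (7). If $G_\theta>1$, then some $\mathcal K_l$ occurs, with $N^{(l)}\ge1$. Using the second bound in that layer proves (8).

For the last assertion we may again assume at most $s_*$ special units above the layer. The expected number of mixers that are heavy or are hit twice is at most $CmJ^2\mathbb E[\mu_j^{3/2};\text{mixer}]$, which is $m^{-1/2+o(1)}$ by (6). The expected number of irregular mixers that are hit is at most $CmJ\,\mathbb E[\mu_j;\text{irregular mixer}]$. By (6) and Hölder's inequality this is at most $CB^\alpha e^{-cr_0}$, which is negligible. ∎

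In particular, $N_\theta\prec1$. Let $\mathcal I$ consist of $o$ and the visited mixers, so that $|\mathcal I|\le N_\theta+1$. The next lemma extracts a circuit from the exploration.

**Lemma 10.** *There exist a $\sigma$-field $\mathcal G'\supset\mathcal G$, a random matrix $U\in\mathbb R^{\mathcal I\times d}$ and, for each input $x$, a random vector $D(x)\in\mathbb R^{\mathcal I}$ and a random function $F_x:\mathbb R^{\mathcal I}\to\mathbb R$, with the following properties.*

i) *W.o.p., for every matrix $U'$ the function $x\mapsto F_x(U'x)$ belongs to $\mathcal C_{N_\theta}$.*

ii) *$F_x$ is $\mathcal G'$-measurable, continuous and piecewise affine, with at most $2^{N_\theta}$ affine pieces. Its Lipschitz constant for the maximum norm is $\prec G_\theta$.*

iii) *$\|D(x)\|\prec\rho^{-\theta/\alpha}$ and $\mathbf 1_{\mathcal T_m}|f_m(x)-F_x(Ux+D(x))|\prec B^{-1/2}$.*

iv) *Given $\mathcal G'$, the entries of $U$ are independent centred Gaussian variables. W.o.p., their standard deviations are at least $\sigma=c\,r_0^{-(L+1)/\alpha}$.*

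*If $L=1$, the indicator in iii) can be omitted, and $F_x(Ux+D(x))=F_x(Ux)+D_o(x)$.*

*Proof.* We work on the $\mathcal G$-measurable events of Lemma 8 i) and of the last assertion of Lemma 9. For each unit with $\lambda_j>1$, replace $\hat h_j=h_j$ by $\min(h_j,1)$. This changes nothing on $\mathcal T_m$.

*Moment bounds.* Let $\|\cdot\|_q$ be the $L^q$ norm given $\mathcal G$, at a fixed input and for a fixed $q\ge2$. If the variables $Z_r$ depend only on the Gaussian variables of layers below $i$, then
$$
\Big\|\sum_rg_{ir}Z_r\Big\|_q\le\sqrt q\,\Big(\sum_r\|Z_r\|_q^2\Big)^{1/2}. \tag{10}
$$
By (4) and induction, $\|\hat h_j\|_q\le\rho^{o(1)}$ and $\|\beta_j\|_q\le\rho^{o(1)}$, uniformly in $j$.

Since $\hat h_{\xi_{j1}}\ge0$, we have $\phi(g_{j1}\hat h_{\xi_{j1}})=\phi(g_{j1})\hat h_{\xi_{j1}}$. The other edges of a relay have total scale $R_j'\le R_j/B$. So (10) gives the first of the following bounds, and iteration along the chain gives the second:
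$$
\Big\|\frac{\phi(z_j)}{R_j}-b_j\hat h_{\xi_{j1}}\Big\|_q\le\frac{\rho^{o(1)}}B\ \ (j\text{ a relay}),\qquad \|\hat h_j-\beta_j\hat h_{e(j)}\|_q\le\frac{\rho^{o(1)}}B\ \ (\text{all }j). \tag{11}
$$

*Decomposition.* Let $i\in\mathcal I$ lie in layer $l+1$. Call $(i,r)$ a *remainder edge* if $r>J$ and $\xi_{ir}\in\mathcal D_l$. Let $D_i$ be the part of the sum (4) that comes from remainder edges. Group the other edges according to $e=e(\xi_{ir})$, which is an input, a heavy unit or a visited mixer. Define
$$
c_{ie}=\gamma_l\sum_rt_{ir}^{-1/\alpha}g_{ir}\beta_{\xi_{ir}},
$$
where the sum runs over the non-remainder edges with $e(\xi_{ir})=e$. For an input $a$, put $U_{ia}=c_{ia}$. Then
$$
z_i(x)=(Ux)_i+D_i(x)+\sum_{e\text{ hidden}}c_{ie}\hat h_e(x)+R_iE_i(x), \tag{12}
$$
with $\|E_i\|_q\le\rho^{o(1)}/B$ by (10) and (11). Also $\|c_{ie}\|_q\le\rho^{o(1)}R_i$. If $\chi=0$ and $e$ is hidden, only edges with $r>r_0$ contribute to $c_{oe}$, so regularity gives $\|c_{oe}\|_q\le\rho^{o(1)}$.

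Regularity and (10) also give
$$
\|D_i\|_q^2\le\rho^{o(1)}\sum_{r>J}r^{-2/\alpha}\mathbf 1\{\xi_{ir}\in\mathcal D_l\}.
$$
Given the layers below $i$, the last sum has independent terms at most $J^{-2/\alpha}$. Its mean is at most $CJ^{1-2/\alpha}p(\mathcal D_l)$. By Lemma 8 ii) and (B5), the sum is $\prec J^{-2/\alpha}$. It depends only on blocks up to $l$, whereas membership of $i$ in $\mathcal I$ depends only on higher blocks. So the bound holds simultaneously for all $i\in\mathcal I$.

There are $\prec1$ special units. Markov's inequality, with $q$ large, therefore turns all these moment bounds into $\prec$ bounds, simultaneously over the special units and the output. In particular, $\|D(x)\|\prec\rho^{-\theta/\alpha}$.

*The function $F_x$.* For $\zeta\in\mathbb R^{\mathcal I}$, define recursively $Z_a=x_a$ for the inputs, and
$$
Z_j=\lambda_jb_j\beta_{\xi_{j1}}Z_{e(\xi_{j1})}\ \ (j\text{ heavy}),\qquad Z_i=\frac1{R_i}\phi\Big(\zeta_i+\sum_{e\text{ hidden}}c_{ie}Z_e\Big)\ \ (i\text{ a visited mixer}).
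$$
Set $F_x(\zeta)=\zeta_o+\sum_{e\text{ hidden}}c_{oe}Z_e$. In this recursion each mixer multiplies increments by a factor $\prec1$, each heavy unit by a factor $\prec\lambda_j$, and the output by a factor $\prec R_o^\chi$. A path meets at most one unit in each layer. This gives the Lipschitz bound in ii). The number of affine pieces is at most the number of sign patterns of the mixers.

On $\mathcal T_m$, (11) and (12) show that the true values $\hat h_j(x)$ satisfy the same recursion at $\zeta=Ux+D(x)$. The additive errors are $\prec\lambda_j/B$ at hidden units and $\prec R_o/B$ at the output. The total error is thus $\prec\bar G/B$. By (5), $\bar G\le B^{1/2}$ w.o.p., which proves iii).

*Proof of i).* Represent visited mixers by ReLU gates and heavy units by copy gates, at the levels of their layers. Scalar factors are absorbed into the coefficients of the readers. Only rule iv) can fail.

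Suppose that a mixer $i$ has two distinct readers. Each is joined to $i$ by a path of explored edges whose interior units are light relays. No reader is a light relay, so neither reader lies on the other path. Only one explored edge enters $i$, so the paths share their last edge. Their first common unit is therefore a light relay $j$ hit by two explored edges, with $e(j)=i$.

It follows that all readers of $i$ lie at least two layers above $i$. Insert a copy gate one level above $i$, and charge it to the special unit $j$. Different mixers are charged to different light relays. The resulting circuit has size at most $N_\theta$.

*Proof of iv).* Let $\mathcal G'$ be generated by $\mathcal G$ and all Gaussian variables, except the $g_{ir}$ with $i\in\mathcal I$ and $e(\xi_{ir})$ an input. The factors $b_j$ and $\beta_j$ involve only Gaussian variables of relays. Hence $F_x$ is $\mathcal G'$-measurable. Given $\mathcal G'$, the $U_{ia}$ are independent centred Gaussian variables, with variances
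$$\gamma_l^2\sum_{r:\,e(\xi_{ir})=a}t_{ir}^{-2/\alpha}\beta_{\xi_{ir}}^2 .$$
By Lemma 8 iii), w.o.p. one of the first $r_0^{L+1}$ edges of $i$ has $e(\xi_{ir})=a$ and $\beta_{\xi_{ir}}\ge c$. As before, this event is independent of membership of $i$ in $\mathcal I$. Regularity gives $t_{ir}\le2r_0^{L+1}$ for that edge, which proves iv).

If $L=1$, the mixers have no remainder edges. Moreover, the argument then uses no moment bound on $\hat h_j$ for a heavy unit $j$, so the truncation is not needed. ∎

The remainder $D$ is small, but $F_x$ may amplify it. The next lemma bounds the probability that this affects the outcome.

**Lemma 11.** *Let $d\le n\le k$ and $s\ge1$. Let $A\subset\mathbb R^n$ be compact and at positive distance from the restrictions of $\mathcal C_{s-1}$ to $x_1,\dots,x_n$. Put $\mathcal E=\mathcal T_m\cap\{(f_m(x_1),\dots,f_m(x_n))\in A\}$. For every $\theta_0\in(0,1)$,*
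$$
\mathbb P(\mathcal E,\ N_{\theta_0}<s)\le\rho^{-\min\{s+\theta_0(\kappa-s),\ \kappa\}+o(1)} .
$$
*If $L=1$, this probability is negligible, even with $\mathcal T_m$ omitted from $\mathcal E$.*

*Proof.* The case $L=1$ is immediate from Lemma 10. In general, let $3\tau$ be the distance in the statement. Fix $\theta\in[\theta_0,1)$ and a small $\varepsilon>0$, and put $\eta=\rho^{-\theta/\alpha+\varepsilon}$ and $\zeta_x=Ux+D(x)$. Work on $\mathcal E\cap\{N_\theta<s\}$. Up to a negligible event, $\|D(x)\|\le\eta$ and $|f_m(x)-F_x(\zeta_x)|\le\tau$ for all inputs.

Any $d$ inputs are linearly independent. So there is $K\ge1$ such that any values in $[-1,1]$, at any $d$ inputs, are attained by a linear function bounded by $K$ on all inputs. Let $Q_x$ be the cube of centre $Ux$ and radius $K\eta$. Call $x\in\{x_1,\dots,x_n\}$ *sensitive* if $|F_x(\zeta)-F_x(\zeta_x)|>\tau$ for some $\zeta\in Q_x$.

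At least $d$ inputs are sensitive. Otherwise we could choose $U'$ such that $U'x=\zeta_x$ at all sensitive inputs and $U'x\in Q_x$ at all inputs. By Lemma 10 i), $x\mapsto F_x(U'x)$ would be an element of $\mathcal C_{s-1}$ within $2\tau$ of $f_m$ on $x_1,\dots,x_n$. This contradicts the choice of $\tau$.

Sensitivity has two consequences. First, the Lipschitz constant of some $F_x$ is at least $\tau/(2K\eta)$. By Lemma 10 ii), up to a negligible event,
$$
G_\theta^\alpha\ge\rho^{\theta-3\alpha\varepsilon}. \tag{13}
$$
Second, let $x$ be sensitive. Move from $\zeta_x$ along a segment in $Q_x$ until $F_x$ has first changed by $\tau$. Since $A$ is bounded, $|F_x|\le C$ on this segment. At some point of the segment, $F_x$ equals an affine piece $\langle v,\cdot\rangle+b$ whose slope has $\ell_1$ norm $|v|_1\ge\tau/(2K\eta)$. Then
$$|\langle v,Ux\rangle+b|\le C+K\eta|v|_1\le C'\eta|v|_1 .$$
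Thus $Ux$ lies within $C\eta$ of the zero hyperplane of one of the at most $2^s$ nonconstant affine pieces of $F_x$. These hyperplanes are $\mathcal G'$-measurable.

Fix $d$ distinct inputs $x^1,\dots,x^d$ and Euclidean unit vectors $v_1,\dots,v_d$. On the event in Lemma 10 iv), for all real $a_1,\dots,a_d$,
$$
\operatorname{Var}\Big(\sum_ra_r\langle v_r,Ux^r\rangle\ \Big|\ \mathcal G'\Big)\ge\sigma^2\Big\|\sum_ra_rv_r(x^r)^\top\Big\|_F^2\ge c\sigma^2\sum_ra_r^2 .
$$
The last step uses the linear independence of the $x^r$. So the Gaussian vector $(\langle v_r,Ux^r\rangle)_{r\le d}$ has conditional density at most $C\sigma^{-d}$. Take a union bound over inputs and hyperplanes. Given $\mathcal G'$, the second consequence holds at $d$ inputs with probability at most
$$
C(\eta/\sigma)^d=\rho^{-d\theta/\alpha+d\varepsilon+o(1)}. \tag{14}
$$

Now take a grid $\theta_0<\theta_1<\dots<\theta_b<1$ of mesh at most $\varepsilon$, with $\theta_b\ge1-\varepsilon$. On $\{N_{\theta_0}<s\}$, let $\theta$ be the last grid point with $N_\theta<s$.

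If $\theta<\theta_b$, the next grid point $\theta'$ has $N_{\theta'}\ge s$ and $G_{\theta'}\ge G_\theta$. These variables are $\mathcal G$-measurable, so the bound (14) multiplies the bound obtained from (8) and (13). This case therefore has probability at most
$$
\rho^{-s(1-\theta)-2\theta-d\theta/\alpha+C\varepsilon}=\rho^{-s-\theta(\kappa-s)+C\varepsilon}.
$$
If $\theta=\theta_b$, then (13) forces $N_\theta\ge1$. Using (8) with $s=1$, together with (14), gives the bound $\rho^{-\kappa+C\varepsilon}$. Here $C$ does not depend on $\varepsilon$. Sum over the grid and let $\varepsilon\to0$. ∎

*Proof of the upper bound in Theorem 1.* Let $A$ be nonempty and compact, and let $s=\min_AS_L$. We may assume $s\ge1$. Then $A$ is at positive distance from $\mathcal C_{s-1}$. Apply Lemma 11 with $n=k$, and add the bound $\mathbb P(N_{\theta_0}\ge s)\le\rho^{-s(1-\theta_0)+o(1)}$ from (7). Letting $\theta_0\to0$ gives the exponent $\min\{s,\kappa\}$ for $L\geq2$. For $L=1$ it gives the exponent $s$, with or without $\mathcal T_m$. ∎

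### A.3 Proof of Theorem 2

Let $\eta=\rho^{-1/\alpha}$. By the spanning argument of Section 2, $\mathbb R^k$ has a basis of vectors $v_r=\phi(a_rh^{(0)}_1+a_r'h^{(0)}_2)$. Apply (3) for a circuit without gates up to layer $L-2$. This has probability at least $c$.

In layer $L-1$, require two rows to have $\eta z_i/\nu$ within $\delta'$ of $h^{(0)}_1$ and $h^{(0)}_2$, respectively, where $\delta'$ is small. By Lemma 5, each of these events has probability at least $c/(m\rho^2)$. Require the other rows to satisfy a) in the proof of Lemma 7. Summing over the choice of the two rows gives probability at least $c\rho^{-4}$. The two corresponding units are $\tilde v_1/\eta$ and $\tilde v_2/\eta$, where $\tilde v_a\ge0$ is within $\delta'$ of $h^{(0)}_a$.

In layer $L$ we then have $\eta z_i=w_i\tilde v_1+w_i'\tilde v_2+\eta z_i'$, where $z_i'$ comes from a family of bounded mass. Let $V$ be the span of $\tilde v_1$ and $\tilde v_2$. Then
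$$
\operatorname{dist}(\phi(\eta z_i),V)\le C\min(|w_i|,|w_i'|)+\eta\|z_i'\| ,
$$
and the minimum has a finite moment of order $\alpha$. Use (2), Markov's inequality and the law of large numbers. For $\delta'$ small and $K$ large, they show that $H=(\eta h_i^{(L)})_i$ satisfies the hypotheses of Lemma 6 with conditional probability at least $1/2$. Since $z(H)=\eta f_m$, that lemma gives $f_m\in O$ with conditional probability at least $c\eta^2=c\rho^{-2/\alpha}$. ∎

### A.4 Proof of Theorem 3

Write $s=s^*$, let $A$ be the closed cube of centre $(y_1,\dots,y_n)$ and radius $\delta$, and define $\mathcal E$ as in Lemma 11. Then $\Pi_m=\mathbb P(\cdot\mid\mathcal E)$. Since $\delta_s<\delta$, Lemma 7 gives $\mathbb P(\mathcal E)\ge c\rho^{-s}$.

Put $\theta_1=1/(2s+2)$ and $\theta_0=\theta_1/(2s+2)$. Each of the following events has probability at most $\rho^{-s-c}$, for some $c>0$.

i) $\mathcal E\cap\{N_{\theta_0}<s\}$. This is empty if $s=0$. Otherwise $\delta_{s-1}>\delta$, because $\delta$ is noncritical. So Lemma 11 applies, and we use that $s<\kappa$ or $L=1$.

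ii) $\{N_{\theta_1}\ge s+1\}$. By (7), its probability is at most $\rho^{-s-1/2+o(1)}$.

iii) $\{N_{\theta_0}\ge s,\ \bar G^\alpha\ge\rho^{\theta_1/2}\}$. This follows from (7), since $s\theta_0<\theta_1/2$.

On $\mathcal E$ and outside these events, $N_{\theta_1}\le s$ and $G_{\theta_1}\le\bar G<\rho^{\theta_1/(2\alpha)}$. Apply Lemma 10 with $\theta=\theta_1$. Up to a negligible event, $x\mapsto F_x(Ux)$ belongs to $\mathcal C_s$, and at all $k$ inputs
$$
|f_m(x)-F_x(Ux)|\le\rho^{-\theta_1/(3\alpha)}.
$$
Dividing the exceptional probabilities by $\mathbb P(\mathcal E)$ completes the proof. ∎

### A.5 Proof of Theorem 4

After its copy gates are eliminated, a circuit of size at most $s$ is a ReLU-NN on one of at most $L^s$ layered graphs. Each graph has at most $(s+1)(s+d)$ weights. By (B6) and Sauer's lemma, the number $\mathcal N$ of patterns
$$\big(\mathbf 1\{|v_j-g(x_j)|>2\delta\}\big)_{j\le2n},\qquad v\in\mathcal C_s,$$
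satisfies $\log\mathcal N\le CLs(s+d)\log(s+d)\log n$.

Condition on the unordered set of inputs. A pattern with $b$ ones has all of them among the test inputs with probability at most $2^{-b}$. Hence, with probability at least $1-\varepsilon$, every $v\in\mathcal C_s$ within $2\delta$ of $g$ on the training inputs is within $2\delta$ of $g$ on all but $\log_2(\mathcal N/\varepsilon)$ test inputs.

By Fubini's theorem, almost every $\delta$ is almost surely noncritical. Also $s^*\le s$. By Theorem 3, with $\Pi_m$-probability tending to one, $f_m$ is within $\delta$ of some $v\in\mathcal C_s$ at all inputs. This $v$ is within $2\delta$ of $g$ on the training inputs, and the claim follows. ∎

## Appendix B

Here $w,w_1,w_2,\dots$ are i.i.d. with characteristic function $e^{-|u|^\alpha}$. Facts (B1)–(B4) can be found in Samorodnitsky and Taqqu (1994, Chapters 1 and 2).

**(B1)** $\mathbb P(|w|>u)\le Cu^{-\alpha}$ for $u>0$. The sum $\sum_ja_jw_j$ has the law of $(\sum_j|a_j|^\alpha)^{1/\alpha}w$.

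**(B2)** For nonzero vectors $h_j$, the sum $\sum_jw_jh_j$ is symmetric and infinitely divisible, without Gaussian part. Its Lévy measure is a constant, depending only on $\alpha$, times $\sum_j\|h_j\|^\alpha\Lambda_j$. Here $\Lambda_j$ is the image of $|u|^{-1-\alpha}du$ under $u\mapsto uh_j/\|h_j\|$.

**(B3)** One can write $w_j=T_j^{1/2}g_j$, with independent standard Gaussian $g_j$ and independent positive $T_j$ such that $\mathbb Ee^{-uT_j}=\exp(-(2u)^{\alpha/2})$. The sum $\sum_jT_ja_j^2$ has the law of $(\sum_j|a_j|^\alpha)^{2/\alpha}T_1$.

**(B4)** (LePage series.) Let $t_r$ be the arrival times of a unit-rate Poisson process, and let $g_r$ be independent standard Gaussian variables. There is $c_\alpha>0$ such that $c_\alpha\sum_rt_r^{-1/\alpha}g_r$ converges almost surely and has the law of $w$.

**(B5)** (Chernoff bounds.) If $Z$ is a sum of independent variables with values in $[0,b]$, then $\mathbb P(Z>2\mathbb EZ+ub)\le e^{-u}$ and $\mathbb P(Z<\mathbb EZ/2)\le e^{-\mathbb EZ/(8b)}$.

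**(B6)** (Bartlett et al., 2019.) ReLU-NNs on a fixed graph with $L$ hidden layers and $W$ weights, with skip connections allowed, have pseudo-dimension $O(WL\log W)$.
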